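\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\MM}{\mathfrak{M}_n}
\newcommand{\TK}{\mathcal{T}}
\newcommand{\TX}{\mathcal{T}_{\bf x}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\IK}{\mathcal{S}}
\newcommand{\FH}{f_H}
\newcommand{\FR}{f_{\rho}}
\newcommand{\bz}{{\bf z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Optimal Rates for Estimating the Minimal Risk of Least-Squares Regression over Hilbert Spaces}
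\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the minimal risk of least-squares regression over a Hilbert space can be estimated from $n$ samples, when the input distribution is unknown and the minimum need not be attained. Under a source condition with an arbitrary non-decreasing index function $\phi$, the minimax error has exact order $n^{-1/2}(1+\sup_{u\geq 1/n}\phi(u)^2/\sqrt u)$. One estimator, with no tuning parameter, achieves this for every $\phi$. We then find the minimax exponent for every H\"older source exponent $\zeta$ and capacity exponent $\gamma$. It equals $\min\{1/2,2\zeta\}$ when $2\zeta+\gamma\geq1$. Below this line there are three different formulas, according to whether the model is well specified, boundedly misspecified or arbitrary. Finally, the excess risk of a spectral algorithm can be measured from data, up to a vanishing fraction of its known a priori bound, if and only if $2\zeta+\gamma>1$.
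\end{abstract}

\section{Introduction}

Let $H$ be an infinite-dimensional separable real Hilbert space and $\rho$ a probability measure on $H\times\mR$. We always suppose that $\int y^4d\rho<\infty$ and that the marginal $\rho_X$ is supported on a compact subset of the unit ball. The functions $x\mapsto\la\omega,x\ra$, $\omega\in H$, form a subspace $H_\rho$ of $L^2_{\rho_X}$, and least-squares regression is the problem
\begin{equation}\label{eq:prob}
\cE_*=\inf_{f\in H_\rho}\cE(f),\qquad \cE(f)=\int (y-f(x))^2d\rho(x,y).
\end{equation}
The data are $n\geq3$ independent draws $\bz=\{(x_i,y_i)\}_{i=1}^n$ from $\rho$. Let $\FR(x)=\mE[y|x]$, and let $\FH$ be the projection of $\FR$ onto the closure $\overline{H_\rho}$. Then $\cE_*=\cE(\FH)$. The problem is called non-attainable when $\FH\notin H_\rho$.

Much is known about approximating the minimizer in \eqref{eq:prob}, see e.g.\ \cite{bauer,caponnetto,blanchard,fischer,zhang}. In particular, Lin, Rudi, Rosasco and Cevher \cite{lin} bound the excess risk $\cE(f)-\cE_*$ of spectral algorithms without requiring $\FH\in H_\rho$ or $\FH=\FR$. For a source exponent $\zeta$ and a capacity exponent $\gamma$ their bound has order $n^{-2\zeta/(1\vee(2\zeta+\gamma))}$, up to a logarithm when $2\zeta+\gamma\leq1$.

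Such a bound describes the worst case over a class. It does not say how far a given predictor is from optimal on the problem at hand. A test sample does not say so either, since it estimates only $\cE(f)$. What is missing is the value $\cE_*$, which for a universal kernel is the Bayes risk. The obvious estimate of $\cE_*$ is the test error of a good predictor, but its bias is exactly the excess risk that one would like to measure.

In this paper we develop the minimax theory for $\cE_*$. The value turns out to be much easier to learn than the minimizer. With no capacity assumption, it can be estimated at the rate $n^{-1/2}$ exactly when $\zeta\geq1/4$, although at $\zeta=1/4$ the bound above is only $n^{-1/3}$. We obtain the exact rate for every index function, and the exact exponent for every pair $(\zeta,\gamma)$. The misspecification condition used in \cite{lin} has no effect on the exponent when $2\zeta+\gamma\geq1$. When $2\zeta+\gamma<1$ it leads to an exponent of its own, $\min\{1/2,\,2\zeta(2-\gamma)/(1+2\zeta)\}$. A localized form of our estimator measures the excess risk of spectral algorithms in the whole range $2\zeta+\gamma>1$.

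\section{Learning with Kernel Methods and Notations}

{\it Learning with Kernel Methods.} Let $K$ be a continuous positive semidefinite kernel on a compact metric space, scaled so that $K(\xi,\xi)\leq1$. Taking $x=K(\xi,\cdot)$ turns regression over the reproducing kernel Hilbert space of $K$ into \eqref{eq:prob}. All our estimators use the inputs only through inner products, so they can be computed from kernel evaluations.

\medskip\noindent
{\it Notations and Auxiliary Operators.} We write $\|\cdot\|$ for the norm of $H$, $\|\cdot\|_p$ for that of $L^p(\rho)$, and $\|\cdot\|_\rho=\|\cdot\|_2$. Let $\IK:H\to L^2_{\rho_X}$ map $\omega$ to $\la\omega,\cdot\ra$, and put
\[
\LK=\IK\IK^*,\qquad \TK[g]=\int g(x)\,x\otimes x\,d\rho_X,\qquad \TK=\TK[1]=\IK^*\IK,\qquad \TX=\frac1n\sum_{i=1}^nx_i\otimes x_i .
\]
Let $\sigma_j\in\,]0,1]$ be the positive eigenvalues of $\TK$, with orthonormal eigenvectors $\psi_j$. The functions $\varphi_j=\sigma_j^{-1/2}\IK\psi_j$ are eigenfunctions of $\LK$, they form an orthonormal basis of $\overline{H_\rho}$, and
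\begin{equation}\label{eq:mercer}
\sum_j\sigma_j\varphi_j(x)^2\leq\|x\|^2\leq1 .
\end{equation}
Negative powers of $\LK$ are taken on $\overline{H_\rho}$. The effective dimension is $\cN(\lambda)=\tr(\TK(\TK+\lambda)^{-1})$. For $\gamma\in\,]0,1]$,
\begin{equation}\label{eq:Ntrace}
\cN(\lambda)\leq\lambda^{-\gamma}\sum_j\sigma_j^\gamma .
\end{equation}
The approximation error is
\[
\cA(\lambda)=\min_{\omega\in H}\big\{\|\FH-\IK\omega\|_\rho^2+\lambda\|\omega\|^2\big\}=\la\FH,\lambda(\LK+\lambda)^{-1}\FH\ra_\rho ,
\]
and $\omega^\lambda$ denotes the minimizer. The residual $r=y-\FH(x)$ is orthogonal to $\overline{H_\rho}$ in $L^2(\rho)$. Hence $\cE_*=\|r\|_2^2$, and for $f,f'\in H_\rho$,
\begin{equation}\label{eq:cross}
\int(y-f)(y-f')\,d\rho=\cE_*+\la\FH-f,\FH-f'\ra_\rho .
\end{equation}

\section{Risk Estimators and Spectral Algorithms}

By \eqref{eq:cross}, two predictors give a good estimate of $\cE_*$ as soon as their errors are nearly orthogonal. Neither has to be accurate. We therefore use two independent, strongly under-regularized predictors. We build them by stochastic gradient steps, because the mean of such an iterate is exactly a function of $\LK$ applied to $\FH$.

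\begin{alg}\label{alg:one}
Take $\eta\in\,]0,1/2]$ and $\omega_0\in H$. The default values are $\eta=1/2$ and $\omega_0=0$. Let $m=\lfloor n/3\rfloor$ and split $\{1,\dots,3m\}$ into blocks $I_1,I_2,I_3$ of size $m$. On the block $I_k$, with its points numbered $1,\dots,m$, compute
\[
\omega_t=\omega_{t-1}+\eta\,(y_t-\la\omega_{t-1},x_t\ra)\,x_t,\qquad \hat f_k=\frac1m\sum_{t=1}^m\la\omega_t,\cdot\ra .
\]
Return
\[
\hE=\frac1{3m}\sum_{k=1}^3\sum_{i\in I_k}\prod_{l\neq k}\big(y_i-\hat f_l(x_i)\big),\qquad 
\widehat D=\frac1{3m}\sum_{i=1}^{3m}(y_i-\la\omega_0,x_i\ra)^2-\hE .
\]
\end{alg}

Here $\hE$ estimates $\cE_*$, and $\widehat D$ estimates the excess risk $D=\cE(\IK\omega_0)-\cE_*$ of the starting point. The cost is $O(n)$ vector operations in $H$. The second estimator is the optimal value of ridge regression. We shall use it with $\lambda$ polynomially smaller than $1/n$.

\begin{alg}\label{alg:two}
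For $\lambda>0$ let $J_\lambda(\omega)=\frac1n\sum_{i=1}^n(y_i-\la\omega,x_i\ra)^2+\lambda\|\omega\|^2$. Return $\hE_\lambda=\min_\omega J_\lambda(\omega)$.
\end{alg}

We also recall the predictors studied in \cite{lin}. A filter with qualification $\tau\geq1$ is a family of functions $\cG_\lambda$ for which there are constants $E,F\geq1$ with
\begin{equation}\label{eq:filter}
0\leq\cG_\lambda(u)\leq\frac{E}{u\vee\lambda},\qquad |1-u\cG_\lambda(u)|\,u^\alpha\leq F\lambda^\alpha\qquad(0<u\leq1,\ 0\leq\alpha\leq\tau).
\end{equation}
The corresponding spectral algorithm returns $\omega^{\bz}_\lambda=\cG_\lambda(\TX)\frac1n\sum_iy_ix_i$. Ridge regression, gradient descent and spectral cut-off are of this form.

\section{Convergence Results}

We list the assumptions, state the results, and then compare them with earlier work.

\subsection{Assumptions}

To keep the formulas short, all radii are normalized to one. Each result names the assumptions it uses.

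\begin{as}\label{as:y}
$|y|\leq1$ almost surely.
\end{as}

\begin{as}\label{as:source}
$\FH=\phi(\LK)g$ with $\|g\|_\rho\leq1$, where $\phi:[0,1]\to[0,1]$ is non-decreasing and $\phi(0)=0$.
\end{as}

The index function $\phi$ need not be operator monotone, Lipschitz, or even continuous. The H\"older case is $\phi(u)=u^\zeta$ with $\zeta>0$.

\begin{as}\label{as:mis}
$\TK[(\FR-\FH)^2]\preceq B^2\TK$.
\end{as}

This is the misspecification condition of \cite[Assumption 2]{lin}. With $B=0$ it says that $\FH=\FR$ away from the origin. We write $B=\infty$ when the condition is dropped. Put $Q^2=1+B^2$. Under Assumptions \ref{as:y} and \ref{as:mis} we have $\mE[r^2|x]\leq1+(\FR-\FH)^2$, and so
\begin{equation}\label{eq:Q}
\int r^2\,x\otimes x\,d\rho\preceq Q^2\TK,\qquad \|rf\|_2\leq Q\|f\|_\rho\quad\text{for all }f\in\overline{H_\rho},
\end{equation}
where Fatou's lemma is used to pass to the closure.

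\begin{as}\label{as:cap}
For some $\gamma\in\,]0,1]$, $\cN(\lambda)\leq\lambda^{-\gamma}$ for all $\lambda>0$.
\end{as}

For $\gamma=1$ this always holds. Let $\cP_\phi$ be the class of all $\rho$ satisfying Assumptions \ref{as:y} and \ref{as:source}. Let $\cP(\zeta,\gamma,B)$ be the class satisfying all four assumptions with $\phi(u)=u^\zeta$. The minimax error over a class $\cP$ is
\[
\MM(\cP)=\inf_{\widetilde\cE}\ \sup_{\rho\in\cP}\ \mE\,|\widetilde\cE(\bz)-\cE_*(\rho)|,
\]
where the infimum runs over all measurable functions of the sample.

\subsection{Main Results}

The first theorem treats general source conditions.

\begin{thm}\label{thm:general}
Let $\Phi_n=\sup_{1/n\leq u\leq1}\phi(u)^2/\sqrt u$.

\noindent 1) Under Assumption \ref{as:source}, Algorithm \ref{alg:one} with its default values satisfies
\[
\big(\mE|\hE-\cE_*|^2\big)^{1/2}\leq22\,\frac{\|y\|_4^2+\Phi_n}{\sqrt n}.
\]
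2) There is an absolute constant $c>0$ such that, for every $\phi$ and every $n\geq3$,
\[
c\,\frac{1+\Phi_n}{\sqrt n}\leq\MM(\cP_\phi)\leq22\,\frac{1+\Phi_n}{\sqrt n}.
\]
\end{thm}

Thus one estimator is minimax optimal for all source conditions at once. The rate is $n^{-1/2}$ if and only if $\phi(u)=O(u^{1/4})$. In that case the estimator behaves to first order like an oracle that knows $\FH$.

\begin{thm}\label{thm:clt}
If $\FH$ lies in the range of $\LK^{1/4}$, then Algorithm \ref{alg:one} with its default values satisfies
\[
\hE=\frac1{3m}\sum_{i=1}^{3m}(y_i-\FH(x_i))^2+o_P(n^{-1/2}).
\]
Hence $\sqrt n(\hE-\cE_*)$ converges in law to $N(0,\Var(r^2))$. The empirical variance of the $3m$ summands of $\hE$ is a consistent estimate of $\Var(r^2)$.
\end{thm}

This yields confidence intervals for $\cE_*$ whenever $\Var(r^2)>0$. For the classical problem of the residual variance it has the following consequence.

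\begin{corollary}\label{cor:sob}
Let $\xi$ have an arbitrary distribution on $[0,1]^d$. Suppose that $\mE[y|\xi]$ is given by a compactly supported function in the H\"older space $C^s(\mR^d)$, with $s>d/4$. Use the kernel of the Sobolev space of order $k\in\,]d/2,2s[$. Then the conclusions of Theorem \ref{thm:clt} hold, with $\cE_*=\mE\Var(y|\xi)$.
\end{corollary}

The next theorem shows what can be gained from the capacity and misspecification assumptions.

\begin{thm}\label{thm:holder}
Let $\zeta>0$, $\gamma\in\,]0,1]$ and $B\in[0,\infty]$, and define
\[
\beta=\begin{cases}
1&\text{if }2\zeta+\gamma\geq1\text{ or }B=\infty,\\[2pt]
\dfrac{2-\gamma}{1+2\zeta}&\text{if }2\zeta+\gamma<1\text{ and }0<B<\infty,\\[8pt]
\dfrac1{2\zeta+\gamma}&\text{if }2\zeta+\gamma<1\text{ and }B=0.
\end{cases}
\]
Write $\MM=\MM(\cP(\zeta,\gamma,B))$. There are $c,C>0$, depending only on $\zeta,\gamma,B$, such that the following holds for all large $n$.

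\noindent 1) If $2\zeta\beta\geq1/2$, then $cn^{-1/2}\leq\MM\leq Cn^{-1/2}$.

\noindent 2) If $2\zeta\beta<1/2$, then
\[
c\,(n\log n)^{-2\zeta\beta}\leq\MM\leq C\,n^{-2\zeta\beta}.
\]
For $B=\infty$ the lower bound holds without the logarithm.

\noindent The upper bounds are attained by Algorithm \ref{alg:one} with its default values if $\beta=1$, and by Algorithm \ref{alg:two} with $\lambda=n^{-\beta}$ if $\beta>1$.
\end{thm}

So the rate $n^{-1/2}$ is achievable exactly when
\[
\zeta\geq\frac14\quad(B=\infty),\qquad \zeta\geq\frac14\wedge\frac1{6-4\gamma}\quad(0<B<\infty),\qquad\zeta\geq\frac14\wedge\frac\gamma2\quad(B=0).
\]
For instance, at $\zeta=1/10$ and $\gamma=1/5$ the three minimax exponents are $1/5$, $3/10$ and $1/2$.

The excess risk of a good predictor is often far below $n^{-1/2}$. To measure it, we start Algorithm \ref{alg:one} at that predictor.

\begin{thm}\label{thm:local}
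Let Assumptions \ref{as:y} and \ref{as:mis} hold with $B<\infty$. Fix $\omega_0\in H$ and $\eta\in\,]0,1/2]$, and put $\Delta_0=\FH-\IK\omega_0$ and $\mu=1/(\eta m)$. Let $a\in[0,1/4]$ be such that $\LK^{-a}\Delta_0$ exists. Then, with an absolute constant $C$,
\[
\big(\mE|\widehat D-D|^2\big)^{1/2}\leq C\Big(\mu^{2a}\|\LK^{-a}\Delta_0\|_\rho^2+\frac{Q^2\sqrt{\cN(\mu)}}n+\frac{Q\|\Delta_0\|_\rho+\|\Delta_0\|_4^2}{\sqrt n}\Big).
\]
\end{thm}

The norms $\|\LK^{-a}\cdot\|_\rho$ are the ones controlled in \cite{lin}, and this leads to our last result.

\begin{corollary}\label{cor:spec}
Let $B<\infty$ and $\lambda=n^{-1/(1\vee(2\zeta+\gamma))}$. Let $\omega_0=\omega_\lambda^{\bz'}$ be the output of a spectral algorithm with qualification $\tau\geq1\vee\zeta$, computed on a second, independent sample $\bz'$ of size $n$. Let $D$ be its excess risk.

\noindent 1) Let $2\zeta+\gamma>1$ and $\eta=\min\{1/2,\,1/(m\lambda^{3/2})\}$. For $\rho\in\cP(\zeta,\gamma,B)$ and $\delta\in\,]0,1[$, with probability at least $1-\delta$,
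\[
|\widehat D-D|\leq C\,n^{-c}\,\lambda^{2\zeta}.
\]
Here $c>0$ depends only on $\zeta,\gamma$, and $C$ depends only on $\delta,\zeta,\gamma,B,\tau,E,F$ and $\|\TK\|$.

\noindent 2) Let $2\zeta+\gamma\leq1$. There is $c>0$ such that, for large $n$ and every function $\widetilde D$ of $(\bz,\bz')$, some $\rho\in\cP(\zeta,\gamma,0)$ with $\|\TK\|=1/2$ satisfies $\Pr(|\widetilde D-D|\geq c\lambda^{2\zeta})\geq c$.
\end{corollary}

\subsection{Discussions}

We first compare with the estimates that follow from learning rates. The test error of a spectral algorithm overestimates $\cE_*$ by its excess risk, for which \cite{lin} gives the exponent $2\zeta/(1\vee(2\zeta+\gamma))$ when $B<\infty$. Our exponent $2\zeta\beta$ is strictly larger everywhere off the line $2\zeta+\gamma=1$. For $\gamma=1$, the bias bound from \cite{lin} reaches $n^{-1/2}$ only at $\zeta=1/2$, whereas we need $\zeta=1/4$ and can drop Assumption \ref{as:mis}. For $B=0$ and $\zeta\leq1/2$, the truncated randomized predictor of \cite{jun} has excess risk $O(n^{-2\zeta/(2\zeta+\gamma)})$ if $\tr\LK^\gamma<\infty$. In the third case of Theorem \ref{thm:holder} the upper rate is therefore essentially known, and our contribution is the lower bound. The other cases, and Theorem \ref{thm:general}, are new to our knowledge.

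Since $\cE_*=\|y\|_2^2-\|\FH\|_\rho^2$, the problem is related to the estimation of quadratic functionals \cite{bickel,donoho}. In the Gaussian sequence model with $\sigma_j\asymp j^{-1/\gamma}$, where the eigenfunctions are known, the rate is $n^{-4\zeta/(4\zeta+\gamma)}\vee n^{-1/2}$. Every rate in Part 2) of Theorem \ref{thm:holder} is polynomially slower. The sequence model thus gives the right answer for the minimizer when $2\zeta+\gamma>1$, but not for the value.

For H\"older classes on $[0,1]^d$, root-$n$ estimation near the threshold $s=d/4$ has been obtained with higher order influence functions \cite{robins,liu} and with double cross-fitting \cite{newey,mcclean}, under conditions on the design such as a density bounded above and below. Nearest neighbour statistics \cite{liitiainen,devroye} need little from the design, but their guarantees for Lipschitz functions reach $n^{-1/2}$ only in low dimension. Corollary \ref{cor:sob} holds for every design in every dimension. In finite-dimensional linear regression, Kong and Valiant \cite{kong} showed, under moment conditions on the design, that the minimal risk can be estimated before a good predictor can be learned. They use unbiased estimates of low-degree polynomials in the covariance. The iteration in Algorithm \ref{alg:one} plays a similar role, with degree of order $n$.

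Several of our tools are borrowed. Multiplying the residuals of two independent undersmoothed fits is the double cross-fitting of Newey and Robins \cite{newey}; see also \cite{liitiainen}. Averaged constant-step iterations are analyzed as predictors in \cite{bach,dieuleveut}, and ridge regression is used for variance estimation in \cite{liuzheng}. Lemma \ref{lem:L4} is a case of the interpolation embeddings used in \cite{zhang}. The leave-one-out argument in Lemma \ref{lem:ridge} is in the style of \cite{mourtada,vaskevicius}. Lower bounds built on a rare input appear in \cite{shamir}, and our logarithmic lower bounds adapt the moment matching that Wu and Yang \cite{wu} use for support size estimation. The main new estimate is Lemma \ref{lem:sgd}. It controls the covariance of the iterates at the regularization level $1/n$ without any concentration of $\TX$.

Two points are left open. For $B<\infty$, the bounds in Part 2) of Theorem \ref{thm:holder} differ by a factor smaller than a constant times $\sqrt{\log n}$. Also, the choice of $\lambda$ in Algorithm \ref{alg:two} depends on the class.

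\section{Proofs}

We prove four lemmas and then deduce the results of Section 4. Throughout, $(e_j)$ is an orthonormal sequence in $H$, and we use that $m\geq n/5$.

\subsection{Lemmas}

{\it Deterministic Estimates}

\begin{lemma}\label{lem:L4}
For every $g\in L^2_{\rho_X}$, $\|\LK^{1/4}g\|_4\leq\|g\|_\rho$.
\end{lemma}

\begin{proof}
By Fatou's lemma it suffices to treat a finite sum $g=\sum_jg_j\varphi_j$. Then $f=\LK^{1/4}g$ is bounded. Put $M_{jk}=\int f^2\varphi_j\varphi_k\,d\rho_X$. By the Cauchy--Schwarz inequality,
\[
\|f\|_4^4=\sum_{j,k}(\sigma_j\sigma_k)^{1/4}g_jg_kM_{jk}\leq\|g\|_\rho^2\Big(\sum_{j,k}\sqrt{\sigma_j\sigma_k}\,M_{jk}^2\Big)^{1/2}.
\]
Use $\sqrt{\sigma_j\sigma_k}\leq(\sigma_j+\sigma_k)/2$, the symmetry of $M$, Bessel's inequality and \eqref{eq:mercer}. They show that the last sum is at most $\sum_j\sigma_j\|f^2\varphi_j\|_\rho^2\leq\|f\|_4^4$.
\end{proof}

The next lemma supplies the priors for the lower bounds.

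\begin{lemma}\label{lem:prior}
There is an absolute constant $A\geq1$ with the following property. For each integer $K\geq2$ there are probability measures $\pi_0,\pi_1$ on $\{0\}\cup[1,K^2]$ that have the same moments of orders $1,\dots,K$, have means at most $A$, and satisfy $\pi_0(\{0\})\geq1/A$ and $\pi_1(\{0\})=0$.
\end{lemma}

\begin{proof}
Let $b_k=\binom{2K}{K+k}/\binom{2K}{K}\leq1$, and define the signed measure
\[
\nu=\sum_{k=-K}^K(-1)^kb_k\,\frac{\delta_{k^2}-(3-k^2)\delta_2-(k^2-2)\delta_3}{(k^2-2)(k^2-3)} .
\]
If $P$ is a polynomial of degree at most $K$, then
\[
\widetilde P(t)=\frac{P(t)-(3-t)P(2)-(t-2)P(3)}{(t-2)(t-3)}
\]
is a polynomial of degree at most $K-2$. Hence $\int P\,d\nu=\sum_k(-1)^kb_k\widetilde P(k^2)=0$, because this sum is a multiple of a finite difference of order $2K$ of a polynomial of lower degree.

Moreover $\nu(\{0\})=1/6$. Also $\int(1+t)\,d|\nu|\leq A_0$ for an absolute constant $A_0$, since the $k$-th term contributes $O(1/(1+k^2))$. The positive and negative parts of $\nu$ therefore have the same mass, which lies in $[1/6,A_0]$. Normalize them to obtain $\pi_0$ and $\pi_1$, and take $A=6A_0$.
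\end{proof}

\noindent{\it Probabilistic Estimates}

We need some notation for Algorithm \ref{alg:one}. Let $\mu=1/(\eta m)$ and
\[
\Delta_t=(I-\eta\LK)^t(\FH-\IK\omega_0),\qquad\bar\Delta=\frac1m\sum_{t=1}^m\Delta_t,\qquad\hat\Delta_k=\FH-\hat f_k,\qquad w(x)=\Var\hat f_1(x).
\]
For $u\in\,]0,1]$ and $t\leq m$,
\begin{equation}\label{eq:scalar}
0\leq\frac1m\sum_{i=1}^m(1-\eta u)^i\leq1\wedge\frac\mu u,\qquad0\leq1-(1-\eta u)^t\leq1\wedge mu .
\end{equation}
Let $G_t(u)=\eta\sum_{i<t}(1-\eta u)^i$, so that $0\leq G_t(u)\leq G_m(u)\leq1/(u\vee\mu)$. Define
\[
\ell(x)=\la x,G_m(\TK)^2\TK x\ra,\qquad\epsilon=\frac1m\sup_{x\in\operatorname{supp}\rho_X}\ell(x),\qquad N=2\cN(\mu).
\]
Then $\epsilon\leq\eta$, and $\int\ell\,d\rho_X=\tr(G_m(\TK)^2\TK^2)\leq N$. Consequently $\|\ell\|_\rho^2\leq m\epsilon N$.

We shall use Schur's test: a non-negative kernel whose integral in each variable separately is at most $c$ defines an operator of norm at most $c$ on $L^2$.

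\begin{lemma}\label{lem:sgd}
We have $\mE\hat\Delta_k=\bar\Delta$. Suppose that there are numbers $s,V\geq0$ and functions $g_t\geq0$ such that, for $0\leq t<m$,
\[
\int(r+\Delta_t)^2\,x\otimes x\,d\rho\preceq\TK[s^2+g_t],\qquad\|g_t\|_\rho\leq V .
\]
Put $\Gamma=s^2\sqrt{N/m}+\sqrt\epsilon\,V$. Then
\[
\|w\|_\rho\leq2\Gamma,\qquad s^2\int w\,d\rho_X\leq2\Gamma^2,\qquad\big(\mE\la\hat\Delta_1,\hat\Delta_2\ra_\rho^2\big)^{1/2}\leq\|\bar\Delta\|_\rho^2+\frac{2\Gamma}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
The vectors $\xi_t=(y_t-\la\omega_{t-1},x_t\ra)x_t-(\IK^*\FH-\TK\omega_{t-1})$ are martingale differences, and
\[
\omega_t=(I-\eta\TK)\omega_{t-1}+\eta\IK^*\FH+\eta\xi_t .
\]
It follows that $\FH-\IK\mE\omega_t=\Delta_t$, which gives the first claim. With $\bar\omega=\frac1m\sum_{t=1}^m\omega_t$, it also follows that
\begin{equation}\label{eq:mart}
\omega_t-\mE\omega_t=\eta\sum_{i<t}(I-\eta\TK)^{t-1-i}\xi_{i+1},\qquad\bar\omega-\mE\bar\omega=\frac1m\sum_{t<m}G_{m-t}(\TK)\xi_{t+1}.
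\end{equation}
Put $w_t(x)=\Var\la\omega_t,x\ra$ and $v_t=g_t+(w_t-s^2)_+$. Since $\omega_t$ is independent of $(x_{t+1},y_{t+1})$,
\begin{equation}\label{eq:xi}
\mE[\xi_{t+1}\otimes\xi_{t+1}]\preceq\int(r+\Delta_t)^2x\otimes x\,d\rho+\TK[w_t]\preceq\TK[2s^2+v_t].
\end{equation}

{\bf Estimating $v_t$.} The symmetric kernels $k_j(x,x')=\eta^2\la x,(I-\eta\TK)^jx'\ra^2$ satisfy
\[
\sum_{j\geq0}\int k_j(x,x')\,d\rho_X(x')=\eta^2\sum_{j\geq0}\la x,(I-\eta\TK)^{2j}\TK x\ra\leq\eta\leq\frac12 .
\]
Hence \eqref{eq:mart} and \eqref{eq:xi} give
\[
(w_t(x)-s^2)_+\leq\sum_{i<t}\int k_{t-1-i}(x,x')\,v_i(x')\,d\rho_X(x').
\]
We apply Schur's test jointly in time and space, that is, on $\{0,\dots,m-1\}\times H$ with the product of counting measure and $\rho_X$. For $\Sigma=(\sum_{t<m}\|v_t\|_\rho^2)^{1/2}$ it yields $\Sigma\leq\sqrt m\,V+\Sigma/2$. Each $w_t$ is bounded on the unit ball, so $\Sigma$ is finite. Therefore
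\begin{equation}\label{eq:v}
\sum_{t<m}\|v_t\|_\rho\leq\sqrt m\,\Sigma\leq2mV .
\end{equation}

{\bf Estimating $w$.} By \eqref{eq:mart} and \eqref{eq:xi}, the covariance operator $\Xi$ of $\bar\omega$ satisfies
\begin{equation}\label{eq:Xi}
\Xi\preceq\frac{2s^2}mG_m(\TK)^2\TK+\frac1{m^2}\sum_{t<m}G_{m-t}(\TK)\,\TK[v_t]\,G_{m-t}(\TK).
\end{equation}
Since $w(x)=\la x,\Xi x\ra$, we get
\[
w(x)\leq\frac{2s^2}m\ell(x)+\frac1{m^2}\sum_{t<m}\int\la x,G_{m-t}(\TK)x'\ra^2v_t(x')\,d\rho_X(x').
\]
For any function $G$ with $0\leq G\leq G_m$ we have $\int\la x,G(\TK)x'\ra^2d\rho_X(x')\leq\ell(x)\leq m\epsilon$. By Schur's test, the kernel $\la x,G(\TK)x'\ra^2$ has operator norm at most $m\epsilon$. With \eqref{eq:v} we obtain
\begin{align*}
\|w\|_\rho&\leq2s^2\sqrt{\epsilon N/m}+2\epsilon V\leq2\Gamma,\\
\int w\,d\rho_X&\leq\frac{2s^2N}m+\frac1{m^2}\sum_{t<m}\|\ell\|_\rho\|v_t\|_\rho\leq2\sqrt{N/m}\;\Gamma .
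\end{align*}
These give the first two bounds.

{\bf Estimating $\la\hat\Delta_1,\hat\Delta_2\ra_\rho$.} The two errors are independent, and each has second moment operator $\bar\Delta\otimes\bar\Delta+\IK\Xi\IK^*$. Thus
\[
\big(\mE\la\hat\Delta_1,\hat\Delta_2\ra_\rho^2\big)^{1/2}=\|\bar\Delta\otimes\bar\Delta+\IK\Xi\IK^*\|_{HS}\leq\|\bar\Delta\|_\rho^2+\|\IK\Xi\IK^*\|_{HS}.
\]
The Hilbert--Schmidt norm is monotone on positive operators, so we may insert \eqref{eq:Xi}. We have $\|\IK G_m(\TK)^2\TK\IK^*\|_{HS}^2=\tr(G_m(\TK)^4\TK^4)\leq N$. Since $uG_j(u)^2\leq G_m(u)$ for $j\leq m$, the kernel bound above also gives
\[
\|\IK G_j(\TK)\TK[v_t]G_j(\TK)\IK^*\|_{HS}^2=\iint\la x,G_j(\TK)^2\TK x'\ra^2v_t(x)v_t(x')\,d\rho_X\,d\rho_X\leq m\epsilon\|v_t\|_\rho^2 .
\]
By \eqref{eq:v}, $\|\IK\Xi\IK^*\|_{HS}\leq2s^2\sqrt N/m+2V\sqrt{\epsilon/m}=2\Gamma/\sqrt m$.
\end{proof}

The last lemma bounds the amount by which ridge regression overfits, at every level of regularization.

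\begin{lemma}\label{lem:ridge}
Let Assumptions \ref{as:y} and \ref{as:mis} hold with $B<\infty$. Let $\lambda>0$, $\bar\lambda=\lambda\vee n^{-1}$ and $Z_\lambda=J_\lambda(\omega^\lambda)-\hE_\lambda\geq0$. Then
\[
\mE Z_\lambda\leq3\cA(\lambda)+\frac{3\cN(\lambda)}n+18B^2\,\frac{\bar\lambda}{\lambda}\,\frac{\cN(\bar\lambda)}n,\qquad\mE|J_\lambda(\omega^\lambda)-\cE_*|\leq\cA(\lambda)+\frac{4Q}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\FH-\IK\omega^\lambda$ and $\chi_i=(\FR-\FH)(x_i)$. Completing the square shows that $Z_\lambda=\|(\TX+\lambda)^{-1/2}(b_1+b_2+b_3)\|^2$, where
\[
b_1=\frac1n\sum_i\Delta(x_i)x_i-\lambda\omega^\lambda,\qquad b_2=\frac1n\sum_i(y_i-\FR(x_i))x_i,\qquad b_3=\frac1n\sum_i\chi_ix_i .
\]
Let $\widehat\cA=\frac1n\sum_i\Delta(x_i)^2+\lambda\|\omega^\lambda\|^2$, whose mean is $\cA(\lambda)$. By the Cauchy--Schwarz inequality, $\la b_1,h\ra^2\leq\widehat\cA\,\la h,(\TX+\lambda)h\ra$ for all $h\in H$. Hence $\|(\TX+\lambda)^{-1/2}b_1\|^2\leq\widehat\cA$.

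By concavity, $\mE\tr(\TX(\TX+\lambda)^{-1})\leq\cN(\lambda)$. Conditioning on the inputs therefore gives $\mE\|(\TX+\lambda)^{-1/2}b_2\|^2\leq\cN(\lambda)/n$.

For $b_3$ we use $(\TX+\lambda)^{-1}\preceq(\bar\lambda/\lambda)(\TX+\bar\lambda)^{-1}$. It remains to show that $W=n\|(\TX+\bar\lambda)^{-1/2}b_3\|^2$ has mean at most $6B^2\cN(\bar\lambda)$. Put
\[
M=n(\TX+\bar\lambda),\quad M_i=M-x_i\otimes x_i,\quad h=M^{-1}\sum_j\chi_jx_j,\quad h_i=M_i^{-1}\sum_{j\neq i}\chi_jx_j ,
\]
and let $\hat\chi_i=\la h,x_i\ra$ and $l_i=\la x_i,M_i^{-1}x_i\ra\leq1$. Then
\[
W=\sum_i\chi_i\hat\chi_i=\la h,Mh\ra\geq\sum_i\hat\chi_i^2 .
\]
From $M_ih=\sum_{j\neq i}\chi_jx_j+(\chi_i-\hat\chi_i)x_i$ we get $\hat\chi_i=\la h_i,x_i\ra+l_i(\chi_i-\hat\chi_i)$. Since $\mE[\chi_ix_i]=0$ and $h_i$ is independent of $x_i$,
\[
\mE W=\sum_i\mE[l_i\chi_i(\chi_i-\hat\chi_i)]\leq\frac32\sum_i\mE[l_i\chi_i^2]+\frac12\mE W .
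\]
Here $\mE W$ is finite because $\FR-\FH\in L^2_{\rho_X}$. As $M_i$ is independent of $x_i$, Assumption \ref{as:mis} gives $\mE[l_i\chi_i^2]\leq B^2\mE l_i$. Finally $l_i\leq2l_i/(1+l_i)=2\la x_i,M^{-1}x_i\ra$, so $\sum_i\mE l_i\leq2\cN(\bar\lambda)$. Hence $\mE W\leq6B^2\cN(\bar\lambda)$, and the first claim follows.

For the second claim, write
\[
J_\lambda(\omega^\lambda)-\cE_*=\Big(\frac1n\sum_i\big(r_i^2+2r_i\Delta(x_i)\big)-\cE_*\Big)+\widehat\cA .
\]
The term in brackets is centered. The functions $r$, $\FH$ and $\Delta$ have $L^2$-norm at most one. By \eqref{eq:Q}, $\|r^2+2r\Delta\|_2\leq\|ry\|_2+\|r\FH\|_2+2\|r\Delta\|_2\leq4Q$, which finishes the proof.
\end{proof}

\subsection{Proof of Main Results}

The outputs of Algorithm \ref{alg:one} are means of three identically distributed block averages. By Minkowski's inequality it suffices to treat the block $I_3$. If $\Psi$ is a function of $(x,y)$ that depends only on the first two blocks, then
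\begin{equation}\label{eq:block}
\mE\Big|\frac1m\sum_{i\in I_3}\Psi(x_i,y_i)-\int\Psi\,d\rho\Big|^2\leq\frac1m\mE\|\Psi\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
1) Let $f_t=\FH-\Delta_t$ for $t\leq m$. By Lemma \ref{lem:L4}, \eqref{eq:scalar} and the monotonicity of $\phi$,
\[
\|f_t\|_4^2\leq\|\LK^{-1/4}f_t\|_\rho^2\leq\sup_{0<u\leq1}\frac{(1\wedge nu)^2\phi(u)^2}{\sqrt u}\leq\Phi_n .
\]
Since $\mu\leq10/n$, we similarly have
\[
\|\bar\Delta\|_\rho^2\leq\sup_{0<u\leq1}\Big(1\wedge\frac{10}{nu}\Big)^2\phi(u)^2\leq\sqrt{10/n}\;\Phi_n .
\]
Note that $r+\Delta_t=y-f_t$. So Lemma \ref{lem:sgd} applies with $s=0$, $g_t=\mE[(y-f_t)^2|x]$ and
\[
V=\max_{t\leq m}\|y-f_t\|_4^2\leq2\|y\|_4^2+2\Phi_n ,
\]
and $\Gamma=\sqrt\epsilon\,V\leq V/\sqrt2$.

Let $\Psi=(y-\hat f_1)(y-\hat f_2)$. By \eqref{eq:cross}, $\int\Psi\,d\rho=\cE_*+\la\hat\Delta_1,\hat\Delta_2\ra_\rho$. By independence of the two blocks,
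\[
\mE\|\Psi\|_2^2=\|(r+\bar\Delta)^2+w\|_2^2\leq(V+2\Gamma)^2 .
\]
With \eqref{eq:block} and Lemma \ref{lem:sgd}, the root mean square error is at most
\[
\|\bar\Delta\|_\rho^2+\frac{V+4\Gamma}{\sqrt m}\leq\|\bar\Delta\|_\rho^2+\frac{4V}{\sqrt m}.
\]
The claim follows because $\sqrt{10}+8\sqrt5<22$.

2) The upper bound follows from Part 1). For the lower bound we use two points. If $\chi^2(\rho_1\|\rho_0)\leq1/(2n)$, then by Pinsker's inequality the laws of the two samples are at total variation distance at most $1/2$. Every estimator then has mean error at least $|\cE_*(\rho_1)-\cE_*(\rho_0)|/4$ under one of them.

First let $x=0$, and let $y$ take the values $1,-1,0$ with probabilities $p/2,p/2,1-p$. Then $\cE_*=p$. Comparing $p=\frac12$ with $p=\frac12+\frac1{3\sqrt n}$ gives
\begin{equation}\label{eq:param}
\MM\geq\frac1{12\sqrt n}\qquad\text{for each of the classes $\cP_\phi$ and $\cP(\zeta,\gamma,B)$.}
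\end{equation}

Next let $1/n\leq u\leq1/4$, and consider the measures
\[
\tfrac12\,\delta_{(\sqrt{2u}\,e_1,\ \phi(u))}+p\,\delta_{(e_1,0)}+(\tfrac12-p)\,\delta_{(0,0)} .
\]
The only positive eigenvalue is $u+p$, and $\|\FH\|_\rho\leq\phi(u)\leq\phi(u+p)$. So these measures lie in $\cP_\phi$. By \eqref{eq:Ntrace} they also satisfy Assumption \ref{as:cap} for every $\gamma$. Minimizing over the one coordinate gives
\[
\cE_*=\frac{\phi(u)^2}2\cdot\frac p{u+p}.
\]
Take $p_0=u$ and $p_1=(1+t)u$, where $t=1/(2\sqrt{nu})\leq1/2$. The $\chi^2$-divergence is at most $2ut^2=1/(2n)$, and the two values of $\cE_*$ differ by at least $\phi(u)^2t/10$. Hence $\MM(\cP_\phi)\geq\phi(u)^2/(80\sqrt{nu})$. For $u>1/4$ we have $\phi(u)^2/\sqrt u\leq2$, which is covered by \eqref{eq:param}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Write $\FH=\LK^{1/4}g$ with $g\in\overline{H_\rho}$, and keep the notation of Part 1) above. By Lemma \ref{lem:L4}, $\|r\|_4$ is finite and $V$ is bounded in $n$. We have
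\[
\frac{\ell(x)}m\leq\sum_j\Big(1\wedge\frac1{m\sigma_j}\Big)\la x,\psi_j\ra^2 .
\]
The right side is continuous in $x$ and decreases to zero as $m\to\infty$. By Dini's theorem on the support of $\rho_X$, we get $\epsilon\to0$, and so $\Gamma\to0$. By \eqref{eq:scalar}, Lemma \ref{lem:L4} and dominated convergence,
\[
\|\bar\Delta\|_4^2+\sqrt m\,\|\bar\Delta\|_\rho^2\leq\sum_j(1+\sqrt{m\sigma_j})\Big(1\wedge\frac2{m\sigma_j}\Big)^2\la g,\varphi_j\ra_\rho^2\longrightarrow0 .
\]
Lemma \ref{lem:sgd} now shows that $\int(\Psi-r^2)d\rho=\la\hat\Delta_1,\hat\Delta_2\ra_\rho=o_P(n^{-1/2})$, and that $\kappa_n=\|\bar\Delta^2+w\|_\rho\to0$. Since $\Psi-r^2=r\hat\Delta_1+r\hat\Delta_2+\hat\Delta_1\hat\Delta_2$,
\[
\big(\mE\|\Psi-r^2\|_2^2\big)^{1/2}\leq2\|r\|_4\sqrt{\kappa_n}+\kappa_n\longrightarrow0 .
\]
Applying \eqref{eq:block} to $\Psi-r^2$ gives the expansion, and the limit law follows from the central limit theorem. The last display also shows that the mean square difference between the summands of $\hE$ and the $r_i^2$ tends to zero in probability. This gives the claim on the variance.
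\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sob}]
After decreasing $s$ we may assume $k/2<s<k$. Convolve $\FR$ with a smooth compactly supported kernel of order greater than $s$ and bandwidth $h\leq1$. This gives a function at uniform distance $O(h^s)$ from $\FR$, whose Sobolev norm of order $k$ is $O(h^{s-k})$. Hence $\FH=\FR$, and $h=\lambda^{1/(2k)}$ gives $\cA(\lambda)=O(\lambda^{s/k})$ for $\lambda\leq1$, whatever the design. Since $s/k>1/2$ and $\cA$ is bounded,
\[
\|\LK^{-1/4}\FH\|_\rho^2=\frac1\pi\int_0^\infty\lambda^{-3/2}\cA(\lambda)\,d\lambda<\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
{\bf Upper bounds.} If $\beta=1$, apply Theorem \ref{thm:general}, where now $\Phi_n=n^{(1/2-2\zeta)_+}$. If $\beta>1$, then $\zeta<1/2$, so $\cA(\lambda)\leq\lambda^{2\zeta}$. For $\lambda=n^{-\beta}\leq1/n$, Lemma \ref{lem:ridge} gives
\[
\mE|\hE_\lambda-\cE_*|\leq\frac{4Q}{\sqrt n}+4\lambda^{2\zeta}+\frac3{n\lambda^\gamma}+\frac{18B^2}{n^{2-\gamma}\lambda}.
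\]
For $B=0$ we have $1/(n\lambda^\gamma)=\lambda^{2\zeta}$. For $B>0$ we have $1/(n\lambda^\gamma)\leq1/(n^{2-\gamma}\lambda)=\lambda^{2\zeta}$. This proves all the upper bounds.

{\bf Lower bounds.} Part 1) follows from \eqref{eq:param}. For $B=\infty$, Part 2) follows from the one-dimensional example in the proof of Theorem \ref{thm:general}, with $u=1/n$. So let $B<\infty$ and $2\zeta\beta<1/2$. In particular $\zeta<1/4$.

{\it Step 1: a family of distributions.} Let $K=\lceil2\log_2n\rceil$ and $q=1/(8\mathrm enK)$, and take $A,\pi_0,\pi_1$ from Lemma \ref{lem:prior}. In Step 4 we shall choose an integer $d$, a weight $p>0$ and $s_0,s_1\in\,]0,1]$. With $\lambda_0=ps_0^2$ and $\lambda_1=qs_1^2$, they will satisfy, for large $n$,
\begin{equation}\label{eq:cond}
\lambda_0\leq\frac{\lambda_1}{4A},\qquad dp\leq\lambda_0^{2\zeta},\qquad3Ad\lambda_1^\gamma\leq1,\qquad\frac d{K^2}\to\infty,\qquad d(p+q)\to0 .
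\end{equation}
For $U\in(\{0\}\cup[1,K^2])^d$ define
\[
\nu_U=\delta_{(0,0)}+\sum_{j=1}^d\big(p\,\delta_{(s_0e_j,1)}+qU_j\,\delta_{(s_1e_j,0)}\big),\qquad\rho_U=\nu_U/Z,
\]
where $Z\geq1$ is the total mass of $\nu_U$. The regression problem splits over the coordinates. The eigenvalue belonging to $e_j$, the slope $\omega_j$ of $\FH$ along $e_j$, and the minimal risk are
\begin{equation}\label{eq:cell}
\sigma_j=\frac{\lambda_0+\lambda_1U_j}Z,\qquad\omega_j=\frac{\sqrt{p\lambda_0}}{\lambda_0+\lambda_1U_j},\qquad\cE_*=\frac pZ\sum_{j=1}^d\frac{\lambda_1U_j}{\lambda_0+\lambda_1U_j}.
\end{equation}
Since $\sigma_j\omega_j^2\leq p/Z$ and $\sigma_j\geq\lambda_0/Z$, we have $\|\LK^{-\zeta}\FH\|_\rho^2\leq Z^{2\zeta-1}dp\lambda_0^{-2\zeta}\leq1$. On the event $\Omega=\{\sum_jU_j\leq2Ad\}$, concavity gives $\sum_j\sigma_j^\gamma\leq d(3A\lambda_1)^\gamma\leq1$. So on $\Omega$ the measure $\rho_U$ satisfies Assumptions \ref{as:y}, \ref{as:source} and \ref{as:cap}.

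{\it Step 2: the minimal risks are separated.} Let the $U_j$ be independent, all with law $\pi_0$ or all with law $\pi_1$. As $\Var U_j\leq AK^2$, the event $\Omega$ has probability tending to one. On it, $Z\to1$ uniformly.

Under $\pi_1$ all $U_j$ are at least one, so $\cE_*\geq dp(1-\frac1{4A})/Z$. Under $\pi_0$, with probability tending to one, at least $3d/(4A)$ of the $U_j$ vanish, and then $\cE_*\leq dp(1-\frac3{4A})$. For large $n$ these two ranges of values are separated by at least $dp/(4A)$.

{\it Step 3: the samples are indistinguishable.} Observe a Poisson process with intensity $2n\nu_U$. Only the counts at the $d$ atoms $(s_1e_j,0)$ depend on $U$. They are independent mixed Poisson variables, with parameters $\Lambda_j=2nqU_j\leq M:=K/(4\mathrm e)$. Expand
\[
\mE\,\frac{\mathrm e^{-\Lambda_j}\Lambda_j^k}{k!}=\sum_{i\geq0}\frac{(-1)^i\,\mE\Lambda_j^{k+i}}{k!\,i!},
\]
and use that the first $K$ moments agree. The two laws of one count are then at total variation distance at most
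\[
\sum_{l>K}\frac{(2M)^l}{l!}\leq\sum_{l>K}\Big(\frac{2\mathrm eM}l\Big)^l\leq2^{-K}.
\]
So the two laws of the process are at distance at most $d2^{-K}\leq d/n^2\to0$.

Since $Z\geq1$, the process has at least $n$ points with probability tending to one, uniformly in $U$. In that case $n$ of its points, drawn at random without replacement, form an i.i.d.\ sample from $\rho_U$. Hence the two mixture laws of $\bz$ are at total variation distance $o(1)$.

Suppose that $\rho_U\in\cP(\zeta,\gamma,B)$ on $\Omega$. If an estimator had error below $dp/(8A)$ with probability at least $3/4$ throughout this class, then Step 2 would give a test between the two mixtures with error probabilities summing to at most $1/2+o(1)$. This is impossible. Therefore $\MM\geq dp/(32A)$ for large $n$.

{\it Step 4: choice of the parameters.} It remains to meet \eqref{eq:cond} and Assumption \ref{as:mis}, with $dp$ of order $q^{2\zeta\beta}$.

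{\it Case 1: $B=0$ or $2\zeta+\gamma\geq1$.} Take
\[
s_0=s_1=q^{(\beta-1)/2},\qquad p=\frac q{4A},\qquad d=\Big\lfloor\frac{q^{2\zeta\beta-1}}{3A}\Big\rfloor .
\]
Then $\lambda_1=q^\beta=4A\lambda_0$. The second condition in \eqref{eq:cond} holds because $2\zeta\leq1$, the third because $\beta(2\zeta+\gamma)\geq1$, and the last two because $0<2\zeta\beta<1$. Each direction $e_j$ carries a single non-zero input, so $\FH=\FR$.

{\it Case 2: $0<B<\infty$ and $2\zeta+\gamma<1$.} We may assume $B\leq1$. Take
\[
s_1=1,\qquad p=\frac{B^2}2\,q^{2\zeta\beta+\gamma},\qquad s_0^2=\frac{q^\beta}p,\qquad d=\Big\lfloor\frac{q^{-\gamma}}{3A}\Big\rfloor .
\]
Here $s_0\to0$, because $\beta(1-2\zeta)>\gamma$. We have $\lambda_0=q^\beta$ and $\lambda_1=q$, and \eqref{eq:cond} follows from $\beta>1$ and $0<\gamma<1$. The definition of $\beta$ gives $p\lambda_0=B^2q^2/2$.

Both operators in Assumption \ref{as:mis} are diagonal in $(e_j)$. If $U_j=0$, the fit along $e_j$ is exact. If $U_j\geq1$, then $\omega_j^2\leq B^2/2$ by \eqref{eq:cell}. In that case the $j$-th diagonal entry of $\TK[(\FR-\FH)^2]$ is
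\[
\frac{\lambda_0(1-s_0\omega_j)^2+qU_j\omega_j^2}Z\leq\frac{q^\beta+qU_jB^2/2}Z\leq B^2\sigma_j
\]
for large $n$. So Assumption \ref{as:mis} holds, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By Lemma \ref{lem:L4} and \eqref{eq:scalar}, $\|\Delta_0-\Delta_t\|_4\leq m^{1/4-a}\|\LK^{-a}\Delta_0\|_\rho$ for $t\leq m$. In view of \eqref{eq:Q}, Lemma \ref{lem:sgd} applies with $s^2=2Q^2$, $g_t=2\Delta_t^2$ and
\[
V=2\max_{t\leq m}\|\Delta_t\|_4^2\leq4\|\Delta_0\|_4^2+4m^{1/2-2a}\|\LK^{-a}\Delta_0\|_\rho^2 .
\]
On the block $I_3$, the summand of $\widehat D$ is
\[
\Psi=(r+\Delta_0)^2-(r+\hat\Delta_1)(r+\hat\Delta_2)=\Delta_0^2+r(2\Delta_0-\hat\Delta_1-\hat\Delta_2)-\hat\Delta_1\hat\Delta_2 .
\]
Its integral is $D-\la\hat\Delta_1,\hat\Delta_2\ra_\rho$. By \eqref{eq:Q}, Lemma \ref{lem:sgd} and $\|\bar\Delta\|_\rho\leq\|\Delta_0\|_\rho$,
\begin{align*}
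\big(\mE\|\Psi\|_2^2\big)^{1/2}&\leq\|\Delta_0\|_4^2+2Q\|\Delta_0\|_\rho+2Q\Big(\|\bar\Delta\|_\rho^2+\int w\,d\rho_X\Big)^{1/2}+\|\bar\Delta^2+w\|_\rho\\
&\leq V+4Q\|\Delta_0\|_\rho+4\Gamma .
\end{align*}
With \eqref{eq:block} and Lemma \ref{lem:sgd}, the root mean square error is at most
\[
\|\bar\Delta\|_\rho^2+\frac{V+4Q\|\Delta_0\|_\rho+6\Gamma}{\sqrt m}.
\]
By \eqref{eq:scalar}, $\|\bar\Delta\|_\rho\leq\mu^a\|\LK^{-a}\Delta_0\|_\rho$. Inserting $\Gamma\leq2Q^2\sqrt{2\cN(\mu)/m}+V$ and $1/m\leq\mu$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spec}]
1) We use \cite[Corollary 4.4]{lin}. Under the present assumptions it states that, for each $a\in[0,\zeta\wedge\frac12]$ and $\delta\in\,]0,1[$, with probability at least $1-\delta$,
\begin{equation}\label{eq:lin}
\|\LK^{-a}\Delta_0\|_\rho\leq C\lambda^{\zeta-a}\log^{2-a}(6/\delta).
\end{equation}
Its constant depends only on $a,\zeta,\gamma,B,\tau,E,F$ and $\|\TK\|$. We apply it with $a=0$ and with $a=\zeta\wedge\frac14$, and keep the latter value of $a$ below. Each of the at most four probabilistic bounds in this proof is taken at level $\delta/4$.

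We claim that $\|\Delta_0\|_4^2\leq C\lambda^{2\zeta-1/2}$. For $\zeta\geq1/4$ this follows from \eqref{eq:lin} and Lemma \ref{lem:L4}. For $\zeta<1/4$, the identity $\Delta_0=(y-\IK\omega_0)-r$ and \eqref{eq:Q} give
\[
\|\Delta_0\|_4^2\leq(1+\|\omega_0\|+Q)\|\Delta_0\|_\rho .
\]
Let $\hat\omega$ minimize $J_\lambda$ on $\bz'$. By \eqref{eq:filter}, $\|\omega_0\|\leq2E\|\hat\omega\|$. Also $\lambda\|\hat\omega-\omega^\lambda\|^2\leq Z_\lambda$ and $\lambda\|\omega^\lambda\|^2\leq\cA(\lambda)$. Since $\lambda\geq1/n$, Lemma \ref{lem:ridge} gives $\mE\|\omega_0\|^2\leq C\lambda^{2\zeta-1}$. The claim follows by Markov's inequality.

Now condition on $\bz'$ and apply Theorem \ref{thm:local}, where $\mu=(2/m)\vee\lambda^{3/2}$. Using $1/n=\lambda^{2\zeta+\gamma}$ and Markov's inequality, we get
\[
|\widehat D-D|\leq C\lambda^{2\zeta}\Big((\mu/\lambda)^{2a}+\lambda^{\gamma/4}+(n\lambda)^{-1/2}\Big).
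\]
Since $2\zeta+\gamma>1$, each term in the bracket decays like a power of $n$.

2) Here $\lambda=1/n$ and $\zeta<1/2$. Let $s=4\sqrt{F/n}$ and
\[
\rho_0=\tfrac12\delta_{(e_3,0)}+\tfrac14\delta_{(se_1,\,n^{-\zeta})}+\tfrac14\delta_{(0,0)} .
\]
Obtain $\rho_1$ from $\rho_0$ by moving mass $1/n$ from $(0,0)$ to $((e_1+e_2)/\sqrt2,0)$. Under both measures $y=\la\omega_*,x\ra$, where $\omega_*=n^{-\zeta}s^{-1}(e_1-e_2)$. By H\"older's inequality,
\[
\|\LK^{-\zeta}\FH\|_\rho\leq\|\FH\|_\rho^{1-2\zeta}\|\omega_*\|^{2\zeta}\leq n^{-\zeta}(2/s^2)^\zeta\leq1 .
\]
One eigenvalue equals $1/2$, and there are at most two others, of size $O(1/n)$. By \eqref{eq:Ntrace}, both measures belong to $\cP(\zeta,\gamma,0)$ for large $n$.

Under $\rho_0$, with probability tending to one, at least $n/8$ inputs of $\bz'$ equal $se_1$. The empirical eigenvalue $\hat\sigma$ along $e_1$ is then at least $2F\lambda$, so $\hat\sigma\cG_\lambda(\hat\sigma)\geq1/2$ by \eqref{eq:filter}. Thus $\omega_0=te_1$ with $t\geq n^{-\zeta}/(2s)$. The excess risks of this predictor under $\rho_1$ and under $\rho_0$ differ by
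\[
\frac{t^2}{2n}\geq\frac{n^{-2\zeta}}{128F}.
\]
On each such sample, $\widetilde D$ misses one of the two values by at least half this amount. Finally $\rho_1\geq(1-4/n)\rho_0$, so $\rho_1^{\otimes2n}\geq\mathrm e^{-9}\rho_0^{\otimes2n}$ for large $n$. Hence, under one of the two measures, the miss has probability bounded away from zero.
\end{proof}

\appendix
\section{List of Notations}
\begin{center}\small
\begin{tabular}{c|l}
\hline
Notation & Meaning\\\hline
$\cE_*$, $D$ & minimal risk; excess risk of the starting point $\omega_0$\\
$\hE$, $\widehat D$, $\hE_\lambda$ & outputs of Algorithms \ref{alg:one} and \ref{alg:two}\\
$\FR$, $\FH$, $r$ & regression function; its projection onto $\overline{H_\rho}$; $y-\FH(x)$\\
$\LK$, $\TK$, $\TK[g]$ & integral operator; covariance operator; covariance weighted by $g$\\
$\cN(\lambda)$, $\cA(\lambda)$ & effective dimension; approximation error\\
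$\phi$, $\zeta$, $\gamma$ & index function; source exponent; capacity exponent\\
$B$, $Q$ & misspecification constant; $\sqrt{1+B^2}$\\
$m$, $\eta$, $\mu$ & block size; step size; $1/(\eta m)$\\
$\Delta_t$, $\bar\Delta$, $\hat\Delta_k$ & mean error at step $t$; its average over $t$; error of $\hat f_k$\\
$\MM$, $\Phi_n$, $\beta$ & minimax error; see Theorems \ref{thm:general} and \ref{thm:holder}\\
\hline
\end{tabular}
\end{center}
\end{document}
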